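# An elementary proof of the closed form of the local-equivariant MMSE estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Do, Pauwels and Weiss (2026) model convolutional solvers of linear inverse problems by the minimum mean square error estimator among local, translation equivariant maps (LE-MMSE). Their main theorem writes this estimator as a Gaussian-weighted average of training pixels. Their proof uses a variational optimality condition, Hausdorff measures and the area formula, and a second argument treats patch operators of unequal ranks. We give one short proof for all ranks that needs none of these tools. We group the pixels by the *range* of their patch operator instead of its rank. Each group is then a least-squares problem with nondegenerate Gaussian noise, which is solved by completing a square. The proof also gives uniqueness almost everywhere and applies to other pixel-wise losses.

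## 1. Introduction

An image $\boldsymbol x\in\mathbb R^N$ is observed through a matrix $A\in\mathbb R^{M\times N}$ as

$$
\boldsymbol y=A\boldsymbol x+\boldsymbol e,\qquad \boldsymbol e\sim\mathcal N(0,\sigma^2\mathrm I_M),\quad \sigma>0, \tag{1}
$$

with $\boldsymbol e$ independent of $\boldsymbol x$. The reconstruction is $\phi(B\boldsymbol y)$. Here $B\in\mathbb R^{N\times M}$ is a fixed matrix, for instance $A^\top$ or the pseudo-inverse $A^+$, and $\phi$ stands for a neural network. We make no assumption on $A$ or $B$.

**Empirical MMSE estimators.**

**Definition 1.1 (Constrained empirical MMSE).** Let $\boldsymbol x$ be uniform on a finite nonempty dataset $\mathcal D\subset\mathbb R^N$. The risk of a Borel map $\phi:\mathbb R^N\to\mathbb R^N$ is

$$
J(\phi)=\mathbb E\,\|\phi(B\boldsymbol y)-\boldsymbol x\|^2\in[0,\infty]. \tag{2}
$$

If $\phi^\star$ minimizes $J$ over a class $\mathcal M$, then $y\mapsto\phi^\star(By)$ is called an $\mathcal M$-constrained MMSE estimator.

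The main theorem of Nguyen et al. (2026, Theorem 3.8) computes this estimator when $\mathcal M$ consists of the local, translation equivariant maps. The obstacle is that a patch of $B\boldsymbol y$ need not have a density. It can be confined to a subspace, and this subspace can change with the position of the patch.

**Related works.** For denoising ($A=B=\mathrm I$) this obstacle is absent. Levin and Nadler (2011) estimate a central pixel by a weighted average over a patch database. Kamb and Ganguli (2025) obtain the optimal local equivariant score by summing the loss over positions and setting its functional derivative to zero. Hunt et al. (2026, Appendix C.1) recover it as a posterior mean given a translated and cropped image.

For general $A$ and $B$, the only proof we know is that of Nguyen et al. (2026). It treats equal ranks in their Proposition B.4 and unequal ranks in their Proposition B.5. Both formulas are theirs. So is the use of the fact that lower-dimensional subspaces are negligible, which they apply to separate different ranks. Mixtures of mutually singular laws also occur in Bayesian computation. Gottardo and Raftery (2008) handle them through a common dominating measure, and Wu et al. (2018) keep only the explanations of lowest dimension.

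We use the same summation over positions as Kamb and Ganguli, and the classical fact that a weighted mean minimizes a weighted sum of squares. What we add is the grouping by range, which makes these elementary facts sufficient.

**Contributions.**

1. We prove the closed form of the LE-MMSE estimator for all ranks at once (Section 2.3). The complete proof is Appendix A.1.
2. We show that the estimator only compares patches whose operators have the same range, and we solve the same problem for the $\ell_1$ loss (Section 2.3).
3. We derive the equivariant and unconstrained formulas from the same argument (Section 2.4).

Bold letters denote random vectors, and $x[n]$ is the value of $x$ at pixel $n$.

## 2. Constrained MMSE estimators

### 2.1. Functional constraints

The $N$ pixels form a periodic two-dimensional grid. Its translation group $\mathcal T$ acts by permutation matrices $T_g$. The matrix $\Pi_n\in\mathbb R^{P\times N}$ extracts the square patch of $P$ pixels centered at $n$.

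**Definition 2.1 (Constraint classes).** The class $\mathcal M_{\mathcal T}$ consists of the Borel maps that commute with every $T_g$. The class $\mathcal M_{\mathcal T,\mathrm{loc}}$ consists of the maps

$$
\phi(u)[n]=f(\Pi_nu),\qquad f:\mathbb R^P\to\mathbb R\ \text{ Borel}.
$$

The corresponding estimators are called E-MMSE and LE-MMSE.

### 2.2. Preliminary remarks

Let $\Sigma\succeq0$ have rank $r$, and let $|\Sigma|_+$ be the product of its nonzero eigenvalues, equal to $1$ if $r=0$. Set

$$
\mathcal N(v;\mu,\Sigma)=\frac{\exp\!\big(-\tfrac12(v-\mu)^\top\Sigma^+(v-\mu)\big)}{(2\pi)^{r/2}\,|\Sigma|_+^{1/2}}\;\mathbf 1\{v-\mu\in\operatorname{Im}\Sigma\}. \tag{3}
$$

For invertible $\Sigma$ this is the usual Gaussian density. For singular $\Sigma$ we use (3) only as notation.

Define the patch operators, their ranges and the unnormalized weights by

$$
Q_n=\Pi_nB,\qquad V_n=\operatorname{Im}Q_n,\qquad q_{x,n}(v)=\mathcal N\big(v;\,Q_nAx,\,\sigma^2Q_nQ_n^\top\big).
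$$

Since $Q_nAx\in V_n=\operatorname{Im}(Q_nQ_n^\top)$, we have

$$
q_{x,n}(v)>0\iff v\in V_n. \tag{4}
$$

Finally, let $I(v)$ index the ranges of least dimension among those that contain $v$:

$$
I(v)=\{\,n:\ v\in V_n,\ \text{and }\dim V_n\le\dim V_k\text{ whenever }v\in V_k\,\}.
$$

### 2.3. Locality and translation equivariance

**Theorem 2.2 (Closed form of the LE-MMSE, all ranks).** *Let $\phi^\star(u)[n]=f^\star(\Pi_nu)$, where*

$$
f^\star(v)=\frac{\sum_{x\in\mathcal D}\sum_{n\in I(v)}x[n]\,q_{x,n}(v)}{\sum_{x\in\mathcal D}\sum_{n\in I(v)}q_{x,n}(v)} \tag{5}
$$

*if $I(v)\ne\emptyset$, and $f^\star(v)=0$ otherwise. Then $\phi^\star\in\mathcal M_{\mathcal T,\mathrm{loc}}$ has finite risk, and every $\phi\in\mathcal M_{\mathcal T,\mathrm{loc}}$ satisfies*

$$
J(\phi)=J(\phi^\star)+\mathbb E\,\|\phi(B\boldsymbol y)-\phi^\star(B\boldsymbol y)\|^2. \tag{6}
$$

*Hence $\hat x_{\mathcal T,\mathrm{loc}}=\phi^\star\circ B$ is an LE-MMSE estimator, and any other agrees with it almost everywhere. For every $y\in\mathbb R^M$ and every pixel $n'$,*

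$$
\begin{aligned}
\hat x_{\mathcal T,\mathrm{loc}}(y)[n']&=\sum_{x\in\mathcal D}\sum_{n=1}^Nx[n]\,w_{n',n}(x|y),\\
w_{n',n}(x|y)&\propto\mathcal N\big(Q_{n'}y;\,Q_nAx,\,\sigma^2Q_nQ_n^\top\big)\,\mathbf 1\{n\in I(Q_{n'}y)\},
\end{aligned} \tag{7}
$$

*where the weights sum to one over $(x,n)$. If all the $Q_n$ have the same rank, the indicator in (7) can be removed.*

The equal-rank case is Theorem 3.8 of Nguyen et al. (2026). Formula (5) is their Proposition B.5, because their stratum $\bar E_r$ is the set of $v$ for which the least dimension of a range containing $v$ is $r$.

The proof is in Appendix A.1. The idea is that *a noisy patch reveals its own range*: almost surely, $V_n$ is the smallest of $V_1,\dots,V_N$ that contains $Q_n\boldsymbol y$. Pixels with different ranges therefore do not compete for the values of $f$, even when their ranks are equal. We can treat one range at a time, and inside a range the noise is nondegenerate.

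**Remark 2.3.** The indicator is needed for unequal ranks. Take $N=M=2$, $P=1$, $A=\mathrm I$, $B=\operatorname{diag}(1,0)$ and $\mathcal D=\{(0,1)\}$. Then $f^\star=\mathbf 1_{\{0\}}$ has zero risk. Without the indicator, the output at the second pixel would be $1/(1+(2\pi\sigma^2)^{-1/2})<1$.

The next corollary is proved in Appendix A.2.

**Corollary 2.4.** *For any $A$ and $B$, the following hold.*

- *(i) Only equal ranges are compared. For $y$ outside a finite union of proper subspaces of $\mathbb R^M$, we have $I(Q_{n'}y)=\{n:V_n=V_{n'}\}$ for all $n'$.*
- *(ii) The weights do not depend on the loss. Let $\ell:\mathbb R^2\to[0,\infty)$ and $f_\ell:\mathbb R^P\to\mathbb R$ be Borel. Suppose that for each $v$, the value $f_\ell(v)$ minimizes*
$$
t\mapsto\sum_{x\in\mathcal D}\sum_{n\in I(v)}q_{x,n}(v)\,\ell(t,x[n]).
$$
*Then the map defined by $f_\ell$ minimizes $\mathbb E\sum_n\ell(\phi(B\boldsymbol y)[n],\boldsymbol x[n])$ over $\mathcal M_{\mathcal T,\mathrm{loc}}$. In particular, the lower median of the $x[n]$ under the weights (7) is optimal for the $\ell_1$ loss.*

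For example, in inpainting with $B=A$ a diagonal $0/1$ mask, $V_n$ is spanned by the unmasked positions of the patch at $n$. By (i), a patch is compared only with training patches that have the same mask pattern. Kamb and Ganguli (2025, Section 3.4) describe the analogous effect for zero-padded borders.

### 2.4. Equivariant and unconstrained estimators

The two other closed forms of Nguyen et al. (2026, Theorem 3.5 and Proposition 2.1) follow from the same argument. See Appendix A.3.

**Corollary 2.5 (Closed forms of the E-MMSE and MMSE).** *An E-MMSE estimator is given, for every $y\in\mathbb R^M$, by*

$$
\hat x_{\mathcal T}(y)=\sum_{x\in\mathcal D,\ g\in\mathcal T}T_gx\;w_g(x|y),\qquad w_g(x|y)\propto\mathcal N\big(T_g^{-1}By;\,BAx,\,\sigma^2BB^\top\big),
$$

*where the weights sum to one over $(x,g)$. Replacing $\mathcal T$ by the trivial group gives the unconstrained MMSE estimator.*

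## 3. Discussion and conclusion

### 3.1. Comparison with earlier proofs

| Task | Nguyen et al. (2026) | This paper |
|---|---|---|
| Law of a patch | Hausdorff measure and the area formula (Definition A.1, Lemma A.2) | The usual Gaussian density on $\mathbb R^r$ |
| Minimality | A first-order condition in function space, checked against all perturbations (Propositions A.5, B.4) | Completing a square in one variable |
| Unequal ranks | A second proof, with strata and one Hausdorff measure per rank (Proposition B.5) | No further argument |

Grouping by rank requires integration over a union of subspaces, which is where Hausdorff measure enters. Grouping by range only requires integration over one subspace. Our proof also integrates only nonnegative functions, so competing maps need no integrability condition.

One could instead extend the posterior-mean derivation of Hunt et al. (2026). That route uses the projection property of conditional expectation and then Bayes' rule. For general $B$, Bayes' rule requires densities of all the patch laws with respect to one common measure. Our proof needs neither conditional expectations nor such a measure. For denoising, its first two steps are immediate and only the identity (10) remains.

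### 3.2. Conclusion

The LE-MMSE formula follows from three facts: a nondegenerate Gaussian vector has the usual density, a proper subspace has Lebesgue measure zero, and a weighted mean minimizes a weighted sum of squares. Only the last fact involves the loss. This is why the argument also covers $\ell_1$ training, one of the extensions proposed by Nguyen et al. (2026, Section 5.2).

## A. Proofs of the analytical formulas

### A.1. Local and translation equivariant MMSE estimator

*Proof of Theorem 2.2.*

**Admissibility.** The set $I(v)$ depends only on which $V_n$ contain $v$, so $f^\star$ is Borel. It is bounded by $\max_{x,n}|x[n]|$. Thus $\phi^\star\in\mathcal M_{\mathcal T,\mathrm{loc}}$ and $J(\phi^\star)<\infty$. Since $Q_{n'}y\in V_{n'}$, the set $I(Q_{n'}y)$ is never empty, so (5) gives (7) for every $y$. If the ranks are equal, then $I(v)=\{n:v\in V_n\}$, and the indicator is redundant by (4).

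**Optimality.** Let $\phi\in\mathcal M_{\mathcal T,\mathrm{loc}}$ be given by $f$, and put $\boldsymbol v_{x,n}=Q_n(Ax+\boldsymbol e)$. Fix a subspace $V\in\{V_1,\dots,V_N\}$ and let $C=\{n:V_n=V\}$. It suffices to prove

$$
\sum_{x\in\mathcal D,\,n\in C}\mathbb E\Big[\big(f(\boldsymbol v_{x,n})-x[n]\big)^2\Big]
=\sum_{x\in\mathcal D,\,n\in C}\mathbb E\Big[\big(f^\star(\boldsymbol v_{x,n})-x[n]\big)^2+\big(f(\boldsymbol v_{x,n})-f^\star(\boldsymbol v_{x,n})\big)^2\Big], \tag{8}
$$

because summing (8) over the distinct $V$ and dividing by $|\mathcal D|$ gives (6). Let the columns of $U\in\mathbb R^{P\times r}$ be an orthonormal basis of $V$. If $r=0$, read $\mathbb R^0$ as a single point of mass one.

*Step 1: inside $V$, the noise is nondegenerate.* Let $n\in C$, so that $Q_n=UU^\top Q_n$ and $U^\top Q_n$ has rank $r$. Then $\boldsymbol v_{x,n}=U\boldsymbol z$, where $\boldsymbol z$ is Gaussian on $\mathbb R^r$ with mean $\mu=U^\top Q_nAx$ and invertible covariance $S=\sigma^2U^\top Q_nQ_n^\top U$. We have $Q_nAx=U\mu$ and $\sigma^2Q_nQ_n^\top=USU^\top$, with

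$$
(USU^\top)^+=US^{-1}U^\top,\qquad |USU^\top|_+=\det S.
$$

So (3) gives $q_{x,n}(Uz)=\mathcal N(z;\mu,S)$, the usual density of $\boldsymbol z$. Hence, for every Borel $h\ge0$,

$$
\mathbb E\,h(\boldsymbol v_{x,n})=\int_{\mathbb R^r}h(Uz)\,q_{x,n}(Uz)\,dz. \tag{9}
$$

*Step 2: $I(Uz)=C$ for almost every $z$.* If $V\not\subseteq V_k$, then $\{z:Uz\in V_k\}$ is a proper subspace of $\mathbb R^r$ and has measure zero. Outside these finitely many null sets, the $V_k$ that contain $Uz$ are exactly those that contain $V$. Among them, the ones of least dimension are those equal to $V$.

*Step 3: complete the square.* Let $v=Uz$ satisfy $I(v)=C$. By (5),

$$
\sum_{x\in\mathcal D,\,n\in C}q_{x,n}(v)\big(f^\star(v)-x[n]\big)=0.
$$

Write $f-x[n]=(f^\star-x[n])+(f-f^\star)$ and square. The cross terms sum to zero, which leaves

$$
\sum_{x\in\mathcal D,\,n\in C}q_{x,n}(v)\big(f(v)-x[n]\big)^2
=\sum_{x\in\mathcal D,\,n\in C}q_{x,n}(v)\Big[\big(f^\star(v)-x[n]\big)^2+\big(f(v)-f^\star(v)\big)^2\Big]. \tag{10}
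$$

By Step 2, this holds for almost every $z$. All terms are nonnegative, so integrating in $z$ and applying (9) gives (8).

**Uniqueness.** By (6), any minimizer $\phi$ satisfies $\phi(B\boldsymbol y)=\phi^\star(B\boldsymbol y)$ almost surely. The density of $\boldsymbol y$ is positive on $\mathbb R^M$, so $\phi\circ B=\phi^\star\circ B$ almost everywhere. ∎

### A.2. Properties of the estimator

*Proof of Corollary 2.4.* (i) If $V_{n'}\not\subseteq V_k$, then $\{y:Q_{n'}y\in V_k\}$ is a proper subspace of $\mathbb R^M$. Outside all these subspaces, the $V_k$ that contain $Q_{n'}y$ are those that contain $V_{n'}$. The ones of least dimension equal $V_{n'}$.

(ii) Fix a Borel $f$, and take $V$, $C$ and $U$ as in Appendix A.1. By Step 2 and the hypothesis on $f_\ell$, for almost every $z$ the point $v=Uz$ satisfies

$$
\sum_{x\in\mathcal D,\,n\in C}q_{x,n}(v)\,\ell(f_\ell(v),x[n])\le\sum_{x\in\mathcal D,\,n\in C}q_{x,n}(v)\,\ell(f(v),x[n]).
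$$

Integrating with (9) and summing over $V$ proves optimality.

For $\ell(t,a)=|t-a|$ and $I(v)\neq\emptyset$, let $f_\ell(v)$ be the least $t$ such that the terms with $x[n]\le t$ carry at least half of the total weight. Set $f_\ell(v)=0$ if $I(v)=\emptyset$. A weighted median minimizes the weighted sum of absolute deviations. The function $f_\ell$ is Borel, since its value is decided by finitely many inequalities between Borel functions. ∎

### A.3. Equivariant MMSE estimator

*Proof of Corollary 2.5.* Each $T_g$ is orthogonal, so every $\phi\in\mathcal M_{\mathcal T}$ satisfies

$$
|\mathcal T|\,|\mathcal D|\,J(\phi)=\sum_{x\in\mathcal D,\,g\in\mathcal T}\mathbb E\,\big\|\phi\big(T_gB(Ax+\boldsymbol e)\big)-T_gx\big\|^2. \tag{11}
$$

The proof of (8) uses only that the $Q_n$ are finitely many matrices of the same size and that the targets $x[n]$ are constants indexed by $(x,n)$. It holds for vector targets, with squared norms in place of squares. Apply it to the targets $T_gx$ and the matrices $Q_g=T_gB$, which all have the same rank.

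Let $p_x(v)=\mathcal N(v;BAx,\sigma^2BB^\top)$. By (3) and orthogonality, $q_{x,g}(v)=p_x(T_g^{-1}v)$. The right side of (11) is therefore minimized over all Borel maps by

$$
\psi(v)=\frac{\sum_{x,g}T_gx\;p_x(T_g^{-1}v)}{\sum_{x,g}p_x(T_g^{-1}v)},
$$

with $\psi(v)=0$ where the denominator vanishes. For $h\in\mathcal T$, the substitution $g\mapsto hg$ shows that the denominator is invariant under $T_h$ and that $\psi(T_hv)=T_h\psi(v)$. So $\psi\in\mathcal M_{\mathcal T}$, and by (11) it minimizes $J$ over this class. At $v=By$, the terms with $T_g=\mathrm I$ make the denominator positive, which gives the formula for every $y$. The same argument applies to the trivial group, for which every Borel map is equivariant. ∎
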